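# A Multiplier-Free Partial Exact Penalty Approach for Degenerate Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial penalty approach of Xiao, Liu and Toh removes the manifold constraints $c(x)=0$ from a nonlinear program and adds a term $\frac{\tau_i}{2}\|c(x)\|^2$ to each retained constraint. For inequalities, large $\tau_i$ give a penalty threshold that is independent of the multipliers. For equalities the $\tau_i$ appear useless, because the multipliers have no sign. We show that the curvature of the manifold can supply this sign. For general smooth constraints, we give a criterion on $\tau$ for multiplier-free exactness, together with a near-converse. On the Stiefel manifold in $\mathbb R^{n\times p}$, the right choice is twice the value of the constraint at the origin. With an explicit threshold and no constraint qualification, this choice preserves the local minimizers under any $n-3$ affine constraints and the global minimizers under any $n-2$. Both numbers drop by one for $O(4)$ and $O(6)$, and no other choice of $\tau$ improves them. In contrast, $\tau=0$ can fail with $n-p+1$ constraints. Our choice also tolerates order $np$ random constraints, for all right-hand sides simultaneously.

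## 1 Introduction

This paper concerns the following nonlinear program in a Euclidean space $\mathbb X$:
$$
\min_{x}\ f(x)\quad\text{s.t.}\quad x\in\mathcal M:=\{x: c(x)=0\},\quad g_i(x)=0\ (i\in\mathcal E),\quad g_i(x)\le 0\ (i\in\mathcal I). \tag{NLP}
$$
Here $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,N\}$. Put $q:=\frac12\|c\|^2$. Xiao, Liu and Toh [13] proposed to replace NLP by the *constraint dissolving problem*
$$
\begin{aligned}
\min_x\quad & h(x):=f(\mathcal A(x))+\beta q(x)\\
\text{s.t.}\quad&\tilde g_i(x)=0\ (i\in\mathcal E),\quad \tilde g_i(x)\le0\ (i\in\mathcal I),\qquad\text{where }\tilde g:=g\circ\mathcal A+q\,\tau .
\end{aligned}\tag{CDP}
$$
The parameters are $\beta\ge0$ and $\tau\in\mathbb R^N$. We work in the following setting.

**Assumption 1.1.**

1. The mappings $f,g,c$ and $\mathcal A:\mathbb X\to\mathbb X$ are of class $C^2$.
2. $\mathcal M$ is nonempty and compact, and $\mathrm Dc(x)$ is surjective for $x\in\mathcal M$.
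3. $\mathcal A$ is a constraint dissolving mapping [12]: $\mathcal A(x)=x$ and $\mathrm Dc(x)\,\mathrm D\mathcal A(x)=0$ for $x\in\mathcal M$.

Nothing is assumed about how the retained constraints meet $\mathcal M$. Degenerate intersections occur in simple models.

**Example 1.2 (Affine constraints on the Stiefel manifold).** Let $\mathcal M=\{X\in\mathbb R^{n\times p}:X^\top X=I\}$ and $g_i(X)=\langle B_i,X\rangle-a_i$. This covers prescribed entries, traces, and Frobenius distances to given points. For equalities, the linear independence constraint qualification (LICQ) fails whenever $(a_i)$ is a critical value of $X\mapsto(\langle B_i,X\rangle)$ on $\mathcal M$.

**Example 1.3 (Balanced cut [6, 13]).** Let $\mathcal M$ consist of the $m\times s$ matrices with unit rows, and let $g(X)=X^\top\mathbf 1$. LICQ fails at every feasible matrix of rank one. These are the matrices that encode bisections.

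The analysis in [13, Theorem 3.8] places a KKT point of CDP near $\mathcal M$ on $\mathcal M$ when its multiplier $\lambda$ satisfies an inequality of the form
$$
\beta+\lambda^\top\tau\ \ge\ C_1+C_2\|\lambda\|. \tag{1.1}
$$
If $\mathcal E=\emptyset$, then $\lambda\ge0$, and a large $\tau$ absorbs the term $C_2\|\lambda\|$ [13, Section 3.3]. With equalities, [13, Remark 3.9] relies on bounds for $\lambda$, and the experiments there use $\tau=0$.

Later work changes the mapping $\mathcal A$. The approach of [14] retains a convex set under a constant rank condition. The approach of [5] allows nonconvex sets under asymptotic regularity, with an inexact penalty whose parameter grows; see also [7]. These conditions exclude problems whose solutions have no multipliers. We therefore ask:

> *Can $\tau$ do for equality constraints what it does for inequality constraints, and if so, how should it be chosen?*

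First-order reasoning suggests a negative answer. The abnormal multipliers of an equality system form a linear space, so $\lambda^\top\tau$ cannot be positive on all of them. However, a multiplier that matters for minimization also passes a second-order test, and this test distinguishes $\lambda$ from $-\lambda$.

**Contribution.** We answer the question without modifying CDP.

1. We single out a compact set $\Lambda$ of abnormal multipliers. If $\min_{\lambda\in\Lambda}\lambda^\top\tau$ is large, then CDP is exact with a multiplier-free threshold, uniformly under perturbations of $g$. For equalities, this fails if the minimum is very negative (Theorem 3.1).
2. In Example 1.2 we take $\tau=2g(0)$. Thus the constraint $\langle B_i,X\rangle=a_i$ becomes
$$
\langle B_i,\mathcal A(X)\rangle=\bigl(1+\|X^\top X-I\|_F^2\bigr)\,a_i. \tag{1.2}
$$
We prove exactness with an explicit threshold and neighborhood, neither of which depends on the $B_i$ or $a_i$ (Theorem 3.3 and Corollary 3.4).
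3. We determine exactly how many arbitrary affine constraints can be retained, and show that (1.2) attains this number (Theorem 3.5).

The set $\Lambda$ comes from Arutyunov's second-order conditions for abnormal problems [2]. Positivity of $\lambda^\top\tau$ on $\Lambda$ is a second-order analogue of Gollan's directional condition [4]. For Example 1.2, the closest result we know is due to Song and Xia [10]. They show that, for linear $f$, relaxing $\mathcal M$ to its convex hull is exact when $N\le n-p$, and that this bound is tight. CDP with $\tau=0$ faces the same barrier, whereas (1.2) reaches $n-2$. CDP remains nonconvex, so this does not contradict their examples.

**Organization.** Section 2 fixes the terminology. Section 3 states the results, Section 4 returns to the examples, and Section 5 concludes. The proofs are in the appendix.

## 2 Notations, definitions and constants

### 2.1 Notations

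Let $d=\dim\mathcal M$, and let $\mathcal T_x=\ker\mathrm Dc(x)$ for $x\in\mathcal M$. The feasible regions of NLP and CDP are $\mathcal K$ and $\mathcal K_A$, so $\mathcal K=\mathcal K_A\cap\mathcal M$. For $x\in\mathcal K_A$, the active set is $\mathcal F(x)=\{i:\tilde g_i(x)=0\}$, which contains $\mathcal E$. We call $\lambda\in\mathbb R^N$ *admissible at $x$* if $\lambda_{\mathcal I}\ge0$ and $\lambda_i=0$ for $i\notin\mathcal F(x)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

Fix a compact neighborhood $\Omega$ of $\mathcal M$ on which $\mathrm Dc$ is surjective. For $\delta>0$, the set $U_\delta=\{x\in\Omega:\|c(x)\|\le\delta\}$ is called a *tube* if it lies in the interior of $\Omega$. This holds for all small $\delta$.

### 2.2 Definitions

A *second-order KKT point* is a KKT point with a multiplier for which the Hessian of the Lagrangian is positive semidefinite on the common kernel of the active constraint differentials.

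**Definition 2.1.** CDP is *exact* on a tube $U$ if the following hold.

- **(E1)** Every second-order KKT point of CDP in $U$ lies in $\mathcal K$.
- **(E2)** A point of $U$ is a local minimizer of CDP if and only if it is a local minimizer of NLP.
- **(E3)** The minimizers of $h$ over $\mathcal K_A\cap U$ are precisely the global minimizers of NLP.

The points in (E1) are then KKT points of NLP by [13, Theorem 3.7]. We allow $\mathcal K=\emptyset$, in which case (E3) says that $\mathcal K_A\cap U=\emptyset$.

**Definition 2.2 (cf. [2]).** $\Lambda$ is the set of unit vectors $\lambda$ for which there is $x\in\mathcal K$ such that:

- $\lambda$ is admissible at $x$;
- $x$ is a critical point of $\lambda^\top g|_{\mathcal M}$;
- the Hessian of $\lambda^\top g|_{\mathcal M}$ at $x$ is positive semidefinite on a subspace $\Pi\subseteq\mathcal T_x\cap\ker\mathrm Dg_{\mathcal F(x)}(x)$ with $\dim\Pi\ge d-|\mathcal F(x)|$.

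### 2.3 Constants

Fix a compact convex set $\mathcal D\supseteq\mathcal A(\Omega)$, and put
$$
L_1=\max_{\mathcal D}\|\nabla f\|,\qquad L_2=\max_{\mathcal D}\|\nabla^2f\|,\qquad C_g=C_0\max_{\mathcal D}\|\mathrm Dg\|.
$$
Here $C_0$ is the constant of Lemma A.1, which depends only on $c$ and $\mathcal A$.

We call $\tau$ *uniformly exact for $g$* if there are a tube $U$, a constant $C$ and a $C^2(\mathcal D)$-neighborhood $\mathcal G$ of $g$ with the following property. CDP is exact on $U$ for all constraint mappings in $\mathcal G$, all $f$, and all $\beta>C(L_1+L_2)$.

## 3 Theoretical Properties

### 3.1 General constraints

The first theorem shows that, up to a bounded margin, uniform exactness is decided by the values of $\lambda^\top\tau$ on $\Lambda$. The proofs for this subsection are in Section A.2.

**Theorem 3.1.**

1. If $\lambda^\top\tau>C_g$ for every $\lambda\in\Lambda$, then $\tau$ is uniformly exact for $g$.
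2. Suppose $\mathcal I=\emptyset$ and $N\le d$. If $\lambda^\top\tau<-C_g$ for some $\lambda\in\Lambda$, then $\tau$ is not uniformly exact for $g$.

**Corollary 3.2.** If $0\notin\operatorname{conv}\Lambda$, then a uniformly exact $\tau$ exists. If $\Lambda=\emptyset$, then every $\tau$ is uniformly exact.

The condition $0\notin\operatorname{conv}\Lambda$ is a version of Arutyunov's 2-normality [2], imposed over all of $\mathcal K$. It holds automatically when $\mathcal E=\emptyset$.

The formulation in [13] takes $\tau\ge0$, which is no restriction for our existence results. One may change the sign of an equality constraint, and one may increase $\tau_i$ for $i\in\mathcal I$.

### 3.2 Affine constraints on the Stiefel manifold

In the rest of Section 3, let $2\le p\le n$ and $n\ge3$. We use the standard mappings [11, 12]
$$
c(X)=X^\top X-I,\qquad \mathcal A(X)=\tfrac12X(3I-X^\top X).
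$$
We take
$$
\Omega=\{\|c(X)\|_F\le\tfrac34\},\qquad U=\{\|c(X)\|_F\le\tfrac12\},\qquad \mathcal D=\{\|X\|_2\le1\}.
$$
Define
$$
\iota=\begin{cases}n-3,&(n,p)=(4,4)\text{ or }(6,6),\\ n-2,&\text{otherwise.}\end{cases}
$$
The proofs for this subsection are in Section A.3.

**Theorem 3.3.** Let $g_i(X)=\langle B_i,X\rangle-a_i$. Choose $\tau_i=2g_i(0)$ for $i\in\mathcal E$ and $\tau_i\ge2g_i(0)$ for $i\in\mathcal I$.

1. If $N\le\iota-1$ and $\beta>2\sqrt p\,L_1+2(p+1)L_2$, then CDP is exact on $U$.
2. If $N=\iota$ and $\beta>20(p+1)^{3/2}L_1+3(p+1)L_2$, then (E3) holds on $U$.
3. Let $1\le r\le p$ be an integer such that $\|W\|_*\ge4\sqrt r\,\|W\|_F$ on $\operatorname{span}\{B_i\}$. If $N<r(n-p)+\binom r2$ and $\beta>10\sqrt p\,L_1+4pL_2$, then CDP is exact on $U$.

For typical $B_i$, the third part allows $N$ to be a fixed fraction of $\dim\mathcal M$. Only the $B_i$ are random below, so all degenerate right-hand sides are included.

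**Corollary 3.4.** There is an absolute constant $c_0>0$ with the following property. Let $N\le c_0np$, and let the $B_i$ be independent standard Gaussian matrices. With probability at least $1-2e^{-c_0np}$, CDP with $\tau$ as in Theorem 3.3 is exact on $U$ for all $a\in\mathbb R^N$, all $f$, and all $\beta>10\sqrt p\,L_1+4pL_2$.

### 3.3 Sharpness

The bounds on $N$ in Theorem 3.3(1) and (2) are optimal for every $(n,p)$, even if $\tau$ may depend on the whole problem. The proof is in Section A.4.

**Theorem 3.5.** The following examples exist, all with $\mathcal I=\emptyset$.

1. There are $\iota+1$ linear constraints and a polynomial $f$ such that, for all $\beta$ and $\tau$, some global minimizer of NLP is not a local minimizer of CDP.
2. There is a quadratic $f$ with the following property. For every $\beta$ there are $\iota$ linear constraints such that, for all $\tau$, some local minimizer of NLP is not a local minimizer of CDP.
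3. There are $n-p+1$ affine constraints and a quadratic $f$ such that, for $\tau=0$ and all $\beta$, the unique global minimizer of NLP is not a local minimizer of CDP.

## 4 Examples

### 4.1 One constraint on the orthogonal group

On $O(n)$ with $n\ge5$, consider the single constraint
$$
X_{11}-2\sum_{j\ge2}X_{jj}+2n-3=0 .
$$
The identity is an isolated feasible point (see Section A.4). It is therefore the global minimizer of $f(X)=X_{21}+\kappa\|X-I\|_F^2$ for large $\kappa$. It is not a KKT point, so no constraint qualification holds there.

With $\tau=0$, the identity is not a local minimizer of CDP for any $\beta$. With $\tau=4n-6$, CDP is exact for every objective under the threshold of Theorem 3.3(1).

### 4.2 Minimum balanced cut

Consider Example 1.3 with $s\ge2$ and even $m\ge6$, so that $N=s$. Let $\|\lambda\|=1$, and let $X\in\mathcal K$ be a critical point of $\lambda^\top X^\top\mathbf 1$ on $\mathcal M$. Then every row of $X$ equals $\pm\lambda$, and exactly half equal $\lambda$.

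The Hessian is thus negative definite on a space of dimension $(s-1)m/2>s$. This space meets every subspace of codimension at most $s$, so $\Lambda=\emptyset$. By Corollary 3.2, the choice $\tau=0$ used for this problem in [13] is uniformly exact, although LICQ fails at every bisection.

## 5 Conclusion

The parameters attached to the retained equality constraints can decide whether CDP is exact. When the second-order abnormal multipliers lie in an open half-space, these equalities can be penalized like inequalities. On the Stiefel manifold this leads to the rescaling (1.2), which uses only quantities that CDP already computes and tolerates the largest possible number of arbitrary affine constraints.

Our results require $C^2$ data and a compact manifold. They make no claim about KKT points that fail the second-order test, and we have not studied the effect of (1.2) on solver performance.

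## References

[1] A. A. Agrachev and A. V. Sarychev. Abnormal sub-Riemannian geodesics: Morse index and rigidity. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 13, 1996.

[2] A. V. Arutyunov. Second-order conditions in extremal problems. The abnormal points. *Trans. Amer. Math. Soc.* 350, 1998.

[3] G. Aubrun and S. J. Szarek. *Alice and Bob Meet Banach*. AMS, 2017.

[4] B. Gollan. On the marginal function in nonlinear programming. *Math. Oper. Res.* 9, 1984.

[5] X. Jia, L. Lerch, S. Streif and M. Schaller. A constraint dissolving inexact penalty method for optimization problems with geometric constraints. arXiv:2608.24542.

[6] C. Liu and N. Boumal. Simple algorithms for optimization on Riemannian manifolds with constraints. arXiv:1901.10000.

[7] P. Liu, H. Shen and X. Jia. A constraint dissolving method for generally constrained optimization over a nonconvex set. arXiv:2611.04954.

[8] N. Manickam and D. Miklós. On the number of non-negative partial sums of a non-negative sum. *Colloq. Math. Soc. János Bolyai* 52, 1988.

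[9] V. D. Milman. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Funct. Anal. Appl.* 5, 1971.

[10] M. Song and Y. Xia. Linear programming on the Stiefel manifold. arXiv:2301.06918.

[11] N. Xiao and X. Liu. Solving optimization problems over the Stiefel manifold by smooth exact penalty function. arXiv:2110.08986.

[12] N. Xiao, X. Liu and K.-C. Toh. Dissolving constraints for Riemannian optimization. arXiv:2203.10319.

[13] N. Xiao, X. Liu and K.-C. Toh. A partial exact penalty function approach for constrained optimization. arXiv:2304.01467.

[14] N. Xiao, T. Tang, S. Wang and K.-C. Toh. An exact penalty approach for equality constrained optimization over a convex set. arXiv:2505.02495.

## Appendix A. Proofs for Theoretical Results

### A.1 Preliminary lemmas

The first lemma is a variant of the estimates behind (1.1) in [12, 13].

**Lemma A.1.** There is $C_0>0$ such that the following hold.

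1. For $x\notin\mathcal M$ close to $\mathcal M$, the vector $\xi=x-\mathcal A(x)$ satisfies $\langle\nabla q(x),\xi\rangle>0$ and $\|\mathrm D\mathcal A(x)\xi\|\le C_0\langle\nabla q(x),\xi\rangle$.
2. For $z\in\mathcal M$, the space $\ker\mathrm D\mathcal A(z)$ is a complement of $\mathcal T_z$, and its elements satisfy $\|\mathrm D^2\mathcal A(z)[\xi,\xi]\|\le C_0\|\mathrm Dc(z)\xi\|^2$.

*Proof.* By Assumption 1.1(3), $P=\mathrm D\mathcal A(z)$ is a projector onto $\mathcal T_z$. Let $z$ be a point of $\mathcal M$ nearest to $x$, and put $w=x-z$, so $\|w\|=O(\|c(x)\|)$. Then $\xi=(I-P)w+O(\|w\|^2)$. Hence
$$
\mathrm D\mathcal A(x)\xi=O(\|w\|^2),\qquad \mathrm Dc(x)\xi=c(x)+O(\|w\|^2),
$$
which gives (1).

For $\xi\in\ker P$ we have $\|\xi\|\le\|I-P\|\operatorname{dist}(\xi,\mathcal T_z)=O(\|\mathrm Dc(z)\xi\|)$, which gives (2). All estimates are uniform because $\mathcal M$ is compact. ∎

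For $\lambda_0,b\ge0$ and $\lambda\in\mathbb R^N$, write
$$
\mathcal L=\lambda_0\,f\circ\mathcal A+bq+\lambda^\top\tilde g .
$$
We call $x\in\mathcal K_A\setminus\mathcal M$ a *trap* if there are $\lambda_0\ge0$, $b\ge\lambda_0\beta$ and $\lambda$ admissible at $x$ such that:

- $(\lambda_0,\lambda)\ne0$ and $\nabla\mathcal L(x)=0$;
- $\nabla^2\mathcal L(x)\succeq0$ on a subspace $\Pi\subseteq\ker\mathrm Dc(x)\cap\ker\mathrm D\tilde g_{\mathcal F(x)}(x)$ with $\dim\Pi\ge d-|\mathcal F(x)|$.

The next lemma is the index condition of [2]. We include the proof to show that restricting to a tube costs no dimension.

**Lemma A.2.** Let $U$ be a tube. Every local minimizer $x\notin\mathcal M$ of $h$ over $\mathcal K_A\cap U$ is a trap.

*Proof.* Put
$$
\Psi(w)=\sum_{i\in\mathcal E}w_i^4+\sum_{i\in\mathcal I}(w_i)_+^4 .
$$
On a small closed ball around $x$, let $x_k$ minimize
$$
h(y)+\|y-x\|^4+k\Psi(\tilde g(y))+k\,(q(y)-q(x))_+^4 .
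$$
Every cluster point $y$ of $(x_k)$ lies in $\mathcal K_A\cap U$ and satisfies $h(y)+\|y-x\|^4\le h(x)$. Hence $x_k\to x$.

Set $\lambda^k=k\nabla\Psi(\tilde g(x_k))$ and $\theta_k=4k(q(x_k)-q(x))_+^3$. For large $k$, the vector $\lambda^k$ is admissible at $x$, and the function
$$
h+\|\cdot-x\|^4+(\lambda^k)^\top\tilde g+\theta_kq
$$
is stationary at $x_k$. Since $\mathrm Dq$ vanishes on $\ker\mathrm Dc$, its Hessian is positive semidefinite on $\ker\mathrm Dc(x_k)\cap\ker\mathrm D\tilde g_{\mathcal F(x)}(x_k)$. This space has dimension at least $d-|\mathcal F(x)|$.

Along a subsequence these spaces converge, and the normalized vectors $(1,\theta_k,\lambda^k)$ converge to some $(\lambda_0,\theta,\lambda)\neq0$. Take $b=\lambda_0\beta+\theta$. Finally, $\nabla q(x)\ne0$ forces $(\lambda_0,\lambda)\ne0$. ∎

**Lemma A.3.** Let $U$ be a tube. Suppose that, for every $\chi\in C^2$ and all sufficiently small $\eta\ge0$, CDP with $f$ replaced by $f+\eta\chi$ has no trap in $U$. Then CDP is exact on $U$.

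*Proof.* A second-order KKT point in $U\setminus\mathcal M$ is a trap with $\lambda_0=1$, so (E1) holds. Since $\mathcal K_A\cap U$ is compact and $h=f$ on $\mathcal K$, Lemma A.2 gives (E3) and the "only if" part of (E2).

Conversely, let $x^*\in\mathcal K$ minimize $f$ over the points of $\mathcal K$ within distance $2\rho$ of $x^*$. Put $\chi(y)=(\|y-x^*\|^2-\rho^2)_+^3$ and fix a small $\eta>0$. Let $x_\varepsilon$ minimize $h_\eta=h+\eta\,\chi\circ\mathcal A$ over
$$
Z_\varepsilon=\{x\in\mathcal K_A\cap U_\varepsilon:\|x-x^*\|\le2\rho\}.
$$
As $\varepsilon\to0$, every cluster point $z$ of $x_\varepsilon$ lies in $\mathcal K$ and satisfies $f(z)+\eta\chi(z)\le f(x^*)$. Hence $\chi(z)=0$.

Thus $\|x_\varepsilon-x^*\|<2\rho$ for some small $\varepsilon$ with $U_\varepsilon\subseteq U$. Lemma A.2 gives $x_\varepsilon\in\mathcal K$, so $h_\eta\ge f(x^*)$ on $Z_\varepsilon$. Since $h_\eta=h$ near $x^*$, the point $x^*$ is a local minimizer of CDP. ∎

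### A.2 Proofs for Section 3.1

**Proof for Theorem 3.1(1).** Suppose the claim fails. By Lemma A.3, there are $g^k\to g$ in $C^2(\mathcal D)$, objectives $f_k$, parameters $\beta_k>k(L_1+L_2)(f_k)$, and traps $x_k\in U_{1/k}$ for these data. Let $(\lambda_0^k,b_k,\lambda^k,\Pi_k)$ be the associated multipliers and subspaces.

Put $\ell_k=\lambda_0^k(L_1+L_2)(f_k)$. Then $b_k\ge k\ell_k$, strictly if $\lambda_0^k>0$. Testing stationarity against the vector $\xi$ of Lemma A.1(1) gives
$$
b_k+(\lambda^k)^\top\tau\le C_0\ell_k+(C_g+o(1))\|\lambda^k\|. \tag{A.1}
$$
For large $k$ this excludes $\lambda^k=0$, so we normalize $\|\lambda^k\|=1$. Then (A.1) shows that $b_k$ is bounded, and hence $\ell_k\to0$.

Pass to a subsequence along which the active set is a fixed set $\mathcal F'$ and $(x_k,b_k,\lambda^k,\Pi_k)\to(x,b,\lambda,\Pi')$. Then $x\in\mathcal K$, $\mathcal F'\subseteq\mathcal F(x)$, and $\lambda$ is admissible at $x$. Also $\lambda^\top\tau\le C_g$ by (A.1).

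In the limit, the function $\lambda^\top g\circ\mathcal A+(b+\lambda^\top\tau)q$ is stationary at $x$, and its Hessian is positive semidefinite on $\Pi'\subseteq\mathcal T_x\cap\ker\mathrm Dg_{\mathcal F'}(x)$. This function equals $\lambda^\top g$ on $\mathcal M$. Since its full gradient vanishes at $x$, its Hessian on $\mathcal T_x$ is that of $\lambda^\top g|_{\mathcal M}$.

Intersecting $\Pi'$ with $\ker\mathrm Dg_i(x)$ for $i\in\mathcal F(x)\setminus\mathcal F'$ leaves dimension at least $d-|\mathcal F(x)|$. Thus $\lambda\in\Lambda$, a contradiction. ∎

**Proof for Theorem 3.1(2).** Take $x$ and $\Pi$ from Definition 2.2, and shrink $\Pi$ to dimension $d-N$. Choose a linear map $J:\mathbb X\to\mathbb R^N$ with $\mathcal T_x\cap\ker J=\Pi$. Put
$$
g^\varepsilon(y)=g(y)+\varepsilon J(y-x)+\varepsilon\|y-x\|^2\lambda,\qquad f(y)=-\lambda^\top J(y-x).
$$
The determinant of $\mathrm Dg(x)+\varepsilon J$ on $\mathcal T_x/\Pi$ is a nonzero polynomial in $\varepsilon$. So for small $\varepsilon>0$, the map $\mathrm Dg^\varepsilon(x)|_{\mathcal T_x}$ is surjective with kernel $\Pi$. Moreover,
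$$
f+\varepsilon^{-1}\lambda^\top g^\varepsilon=\varepsilon^{-1}\lambda^\top g+\|\cdot-x\|^2 .
$$
Hence $x$ satisfies the second-order sufficient condition for NLP with constraints $g^\varepsilon$.

The corresponding CDP satisfies LICQ at $x$, with multiplier $\lambda/\varepsilon$. Any nonzero $\xi\in\ker\mathrm D\mathcal A(x)$ is tangent to its feasible region. By Lemma A.1(2), the Hessian of its Lagrangian at $\xi$ is at most
$$
\bigl(\beta+\varepsilon^{-1}(\lambda^\top\tau+C_g)\bigr)\|\mathrm Dc(x)\xi\|^2 .
$$
For any fixed $\beta$ this is negative when $\varepsilon$ is small, so (E2) fails. ∎

**Proof for Corollary 3.2.** Taking limits of points, active sets and subspaces, as in the proof of Theorem 3.1(1), shows that $\Lambda$ is compact. If $0\notin\operatorname{conv}\Lambda$, there is a vector $e$ with $\lambda^\top e\ge1$ on $\Lambda$. Theorem 3.1(1) applies to $\tau=(C_g+1)e$. If $\Lambda=\emptyset$, it applies to every $\tau$. ∎

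### A.3 Proofs for Section 3.2

Stationarity off $\mathcal M$ forces a certain symmetric matrix to have small trace (Lemma A.4). A small trace forces many directions of negative curvature (Lemmas A.5 and A.6).

**Lemma A.4.** Let $g$ and $\tau$ be as in Theorem 3.3. Let $X\in U\setminus\mathcal M$, $\lambda_0,b\ge0$, $\lambda_{\mathcal I}\ge0$, $\lambda^\top\tilde g(X)\ge0$ and $\nabla\mathcal L(X)=0$. Put
$$
Y=\mathcal A(X),\qquad W_0=\sum_i\lambda_iB_i,\qquad W=W_0+\lambda_0\nabla f(Y),\qquad S=-WY^\top .
$$
Then $S$ is symmetric, its range lies in that of $Y$, and
$$
\operatorname{tr}S\le\tfrac34\|S\|_2+\lambda_0\sqrt p\,L_1-\tfrac b2 . \tag{A.2}
$$
If $\lambda_0=0$ and $S=0$, then
$$
W_0=0,\qquad\lambda^\top g(0)=\lambda^\top\tau=0 . \tag{A.3}
$$

*Proof.* The mapping $\mathcal A$ replaces each singular value $\sigma$ by $y=\sigma(3-\sigma^2)/2$. On $U$ we have $\sigma^2\in[\frac12,\frac32]$, so $\frac78\le y\le1$ and $\sigma y\ge\frac58$. Also $q\le\frac18$.

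For orthogonal $Q$ we have $c(QX)=c(X)$ and $\mathcal A(QX)=QY$. Hence
$$
\mathcal L(QX)=\lambda_0f(QY)+\langle W_0,QY\rangle+\text{const}. \tag{A.4}
$$
Stationarity at $Q=I$ gives $S=S^\top=-YW^\top$.

Take a singular value $\sigma\ne1$ of $X$, with left and right singular vectors $v$ and $z$. Put $\hat b=b+\lambda^\top\tau$. Differentiating $\mathcal L$ in $\sigma$ gives
$$
(\sigma^2-1)\bigl(2\hat b\sigma-\tfrac32v^\top Wz\bigr)=0 .
$$
Thus $v^\top Sv=-\frac43\hat b\sigma y$, and therefore $|\hat b|\le\frac65\|S\|_2$.

The choice of $\tau$ gives $\lambda^\top g(0)\le\frac12\lambda^\top\tau$, so
$$
0\le\lambda^\top\tilde g(X)=\langle W_0,Y\rangle+\lambda^\top g(0)+q\,\lambda^\top\tau\le\langle W_0,Y\rangle+(\tfrac12+q)(\hat b-b).
$$
Now use $\operatorname{tr}S=-\langle W,Y\rangle$, $\|Y\|_F\le\sqrt p$ and $\frac12\le\frac12+q\le\frac58$ to obtain (A.2).

If $\lambda_0=0$ and $S=0$, then $W_0=0$ because $Y$ has full column rank. Moreover $\hat b=0$, and $b=0$ by (A.2). The last display then gives (A.3). ∎

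The following count is of Manickam–Miklós type [8]. Put $\phi(i)=i(n-2i)+\binom i2$. Then
$$
\phi(i)-\phi(1)=(i-1)\bigl(n-\tfrac{3i+4}2\bigr).
$$
For $2\le 2i\le p\le n$, this is negative only when $n=p=2i\in\{4,6\}$. Consequently $\iota=\min_{1\le i\le p/2}\phi(i)$.

**Lemma A.5.** Let $t_1\le\dots\le t_p$ and $t_{p+1}=\dots=t_n=0$. If $\sum_jt_j<\max_j|t_j|$, then at least $\iota$ pairs $j<k$ satisfy $t_j+t_k<0$.

*Proof.* Suppose $t_i+t_{p-i}\ge0$ for all $1\le i<p$. Summing gives $t_1+\dots+t_{p-1}\ge0$. Also $t_p\ge t_{p-1}\ge-t_1$. Hence $\sum_j t_j\ge t_p=\max_j|t_j|$, contrary to the hypothesis.

So $t_i+t_{p-i}<0$ for some $i\le p/2$, and in particular $t_i<0$. Every pair with $j\le i$ and either $j<k\le p-i$ or $k>p$ has negative sum. There are $\phi(i)\ge\iota$ such pairs. ∎

In the setting of Lemma A.4, let $P$ be the orthogonal projector onto the range of $Y$, which is also the range of $X$. Choose an orthonormal eigenbasis $v_1,\dots,v_n$ of $S$ whose first $p$ vectors span this range. For $\varepsilon\ge0$, let $t_j$ be the eigenvalue of $S+\varepsilon P$ at $v_j$, and define
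$$
V_\varepsilon=\operatorname{span}\{v_jv_k^\top-v_kv_j^\top: j<k,\ t_j+t_k<0\}.
$$

**Lemma A.6.** Every nonzero $H\in V_\varepsilon$ satisfies
$$
\operatorname{tr}\bigl((S+\varepsilon P)H^\top H\bigr)<0,\qquad\operatorname{tr}(PH^\top H)\ge\tfrac12\|H\|_F^2 .
$$
If $\operatorname{tr}S+(p+1)\varepsilon<\|S\|_2$, then $\dim V_\varepsilon\ge\iota$.

*Proof.* If $H$ has coefficients $\omega_{jk}$, the first trace equals $\sum(t_j+t_k)\omega_{jk}^2$. Each pair that occurs has $j\le p$, which gives the second inequality. For the last claim, apply Lemma A.5, using
$$
\sum_jt_j=\operatorname{tr}S+p\varepsilon<\|S\|_2-\varepsilon\le\max_j|t_j| .\qquad∎
$$

**Proof for Theorem 3.3(1) and (3).** Consider a trap $X\in U$, scaled so that $\lambda_0\in\{0,1\}$. Assume first that $\lambda_0=1$ or $S\ne0$. For skew-symmetric $H$ we have $HX\in\ker\mathrm Dc(X)$. Differentiating (A.4) twice along $Q=e^{tH}$ gives
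$$
\nabla^2\mathcal L(X)[HX,HX]\le\operatorname{tr}\bigl((S+\lambda_0L_2P)H^\top H\bigr).
$$
Put $V=V_{\lambda_0L_2}$. By Lemma A.6, the Hessian is negative definite on a subspace of $\ker\mathrm Dc(X)$ of dimension $\dim V$. It therefore suffices to show $\dim V>N$, which contradicts the definition of a trap.

In case (1), the bound on $\beta$ and (A.2) give $\operatorname{tr}S+(p+1)\lambda_0L_2<\|S\|_2$. Hence $\dim V\ge\iota>N$.

In case (3), suppose that fewer than $r$ eigenvalues of $S$ lie below $-\lambda_0L_2$. By (A.2),
$$
\|S\|_*\le\operatorname{tr}S+2\sqrt r\|S\|_F+2p\lambda_0L_2\le3\sqrt r\|S\|_F+\lambda_0(\sqrt pL_1+2pL_2)-\tfrac b2 .
$$
Since the singular values of $Y$ lie in $[\frac78,1]$, we also have
$$
\|S\|_F\le\|W_0\|_F+\lambda_0L_1,\qquad\|S\|_*\ge\tfrac72\sqrt r\|W_0\|_F-\lambda_0\sqrt pL_1 .
$$
Together these give
$$
\sqrt r\|W_0\|_F+b\le\lambda_0(10\sqrt pL_1+4pL_2).
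$$
This contradicts $b\ge\beta$ if $\lambda_0=1$, and $S\neq0$ if $\lambda_0=0$. So $S+\lambda_0L_2P$ has at least $r$ negative eigenvalues, and $\dim V\ge r(n-p)+\binom r2>N$.

There is thus no trap with $\lambda_0=1$, which proves (E1). Any remaining trap yields a nonzero $\lambda$ with $\lambda_{\mathcal I}\ge0$ that satisfies (A.3), so $\lambda^\top\tilde g\equiv0$. Whenever such a $\lambda$ exists, the inequalities in its support are active throughout $\mathcal K_A$ and have $\tau_i=2g_i(0)$. Declare them equalities and delete one constraint in the support. This preserves $\mathcal K$, $\mathcal K_A$ and the hypotheses.

After finitely many such steps no traps remain. The bounds on $\beta$ are strict, so Lemma A.3 applies and gives (E2) and (E3). ∎

The borderline case $N=\iota$ needs a degree argument, in the spirit of the second-order openness conditions of [1].

**Proof for Theorem 3.3(2).** By compactness, we may assume $\mathcal K_A\cap U\ne\emptyset$ and that $h$ attains its minimum there. It suffices to show that some minimizer lies in $\mathcal K$. Applying this fact with a slightly smaller $\beta$ then excludes minimizers outside $\mathcal K$.

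Let $\Phi_k=h+k\Psi\circ\tilde g$, with $\Psi$ from Lemma A.2. As $k\to\infty$, cluster points of minimizers of $\Phi_k$ over $U$ minimize $h$ over $\mathcal K_A\cap U$. So it is enough to prove that every minimizer $X$ of $\Phi_k$ over $U$ lies in $\mathcal M$.

Suppose $X\notin\mathcal M$. Since $\nabla q(X)\ne0$, Lemma A.4 applies with $\lambda_0=1$, $\lambda=k\nabla\Psi(\tilde g(X))$ and some $b\ge\beta$. Put
$$
T=S+L_2P,\qquad\rho=\frac1{2\sqrt{p+1}},\qquad\varepsilon=L_2+\rho^2\|T\|_2+\eta ,
$$
where $\eta$ is slightly larger than $9\sqrt{p+1}\,L_1$. By (A.2) and the bound on $\beta$,
$$
\operatorname{tr}S+(p+1)\varepsilon\le\|S\|_2+\sqrt pL_1+(p+\tfrac54)L_2+(p+1)\eta-\tfrac\beta2<\|S\|_2 .
$$
Lemma A.6 gives an $N$-dimensional space $V$ of skew-symmetric matrices on which
$$
\operatorname{tr}(TH^\top H)\le-\tfrac12(\rho^2\|T\|_2+\eta)\|H\|_F^2 .
$$

For $H\in V$ with $\|H\|_F\le\rho$, put $R=(I-H^\top H)^{1/2}$. Then $Q_H=H+R$ is orthogonal, and $(Q_H-I)^\top(Q_H-I)=2(I-R)$. Moreover,
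$$
I-R=\tfrac12H^\top H+E,\qquad 0\preceq E\preceq\tfrac12(H^\top H)^2 .
$$
Since $\|H\|_2^2\le\frac12\|H\|_F^2$, we have $\operatorname{tr}E\le\frac14\rho^2\|H\|_F^2$. Taylor's inequality for $f$ on $\mathcal D$ and (A.4) now yield
$$
\mathcal L(Q_HX)-\mathcal L(X)\le\operatorname{tr}\bigl(T(I-R)\bigr)\le-\tfrac\eta4\|H\|_F^2 . \tag{A.5}
$$

Consider the map $F(H)=\tilde g(Q_HX)-\tilde g(X)$ from this $N$-dimensional ball to $\mathbb R^N$. On the boundary, $\|Q_H-I\|_F\le\frac98\rho$. Hence (A.5) gives
$$
\lambda^\top F(H)\le-\tfrac\eta4\rho^2+\tfrac98L_1\rho<0 .
$$
The boundary is mapped into an open half-space, so $F$ has Brouwer degree zero at $0$.

The zero $H=0$ of $F$ is regular. Indeed, suppose $\mathrm DF(0)H=0$ with $H\ne0$. Then $F(tH)=O(t^2)$, and for small $t\neq0$, (A.5) gives
$$
\Phi_k(Q_{tH}X)-\Phi_k(X)=\mathcal L(Q_{tH}X)-\mathcal L(X)+O(t^4)<0 ,
$$
contrary to the minimality of $X$.

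A regular zero has local degree $\pm1$, so $F$ has another zero $H\ne0$. There $Q_HX\in U$ and
$$
\Phi_k(Q_HX)-\Phi_k(X)=\mathcal L(Q_HX)-\mathcal L(X)<0 ,
$$
which is again a contradiction. ∎

**Proof for Corollary 3.4.** We use the Dvoretzky–Milman theorem [9], [3, Section 7.2] in the following form, with an absolute constant $c_1>0$. Suppose a norm on $\mathbb R^m$ is bounded by $b$ and has mean $\mu$ on the Euclidean unit sphere, and put $k_*=m\mu^2/b^2$. For a uniformly random subspace of dimension at most $c_1k_*$, the norm is at least $\mu/2$ on its unit sphere with probability at least $1-2e^{-c_1k_*}$.

For the nuclear norm we take $b=\sqrt p$. Let $\Theta$ be uniform on the Frobenius unit sphere, and let $G$ be standard Gaussian. Then $\|\Theta\|_*\ge1/\|\Theta\|_2$, and
$$
\mathbb E\|\Theta\|_2=\frac{\mathbb E\|G\|_2}{\mathbb E\|G\|_F}\le\frac{2\sqrt n}{\sqrt{np/2}}\le\frac3{\sqrt p}.
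$$
Jensen's inequality gives $\mu\ge\sqrt p/3$, so $k_*\ge np/9$.

If $p\ge1152$, the norm condition of Theorem 3.3(3) holds with the stated probability for $r=\lfloor p/576\rfloor\ge2$. The number $r(n-p)+\binom r2$ is then at least an absolute multiple of $np$, and so exceeds $N$ when $c_0$ is small. If $p<1152$, a small $c_0$ gives $N\le n/10$, hence $N\le\iota-1$, and Theorem 3.3(1) applies. ∎

### A.4 Proof for Section 3.3

Let $X_0=(I_p,0)^\top$ and $\Delta=e_1e_1^\top$. Then
$$
\mathcal A(X_0+s\Delta)=X_0-\bigl(\tfrac32s^2+\tfrac12s^3\bigr)\Delta,\qquad q(X_0+s\Delta)=2s^2+O(s^3). \tag{A.6}
$$

**Lemma A.7.** Let the constraints be $u=0$ and $w=0$, where $u$ is a linear mapping and $w$ is an affine function, both vanishing at $X_0$. Assume that:

- $u$ is surjective on $\mathcal T_{X_0}$;
- $\mathrm Dw$ vanishes on $\mathcal T_{X_0}$, and $\mathrm Dw\,\Delta=1$;
- the Hessian of $w|_{\mathcal M}$ is positive at some $\zeta\in\mathcal T_{X_0}\cap\ker u$ with $\mathrm Df(X_0)\zeta\ne0$.

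If the parameter of $w$ satisfies $\tau_w\le0$, then $X_0$ is not a local minimizer of CDP.

*Proof.* Near $X_0$, the set $\{\tilde u=0\}$ is a manifold whose tangent space contains $\zeta$ and $\Delta$. So it contains a smooth family
$$
\psi(t,s)=X_0+t\zeta+s\Delta+O(t^2+s^2).
$$
The function $\tilde w$ is stationary at $X_0$. Its Hessian is positive at $\zeta$, and by (A.6) it equals $4\tau_w-3<0$ at $\Delta$. For a large fixed $\kappa$ and all small $t\ne0$, it follows that
$$
\tilde w(\psi(t,0))>0>\tilde w(\psi(t,\kappa t)).
$$
Hence $\psi(t,s)\in\mathcal K_A$ for some $|s|\le\kappa|t|$. At this point $h=f(X_0)+t\,\mathrm Df(X_0)\zeta+O(t^2)$, and $t$ may have either sign. ∎

**Proof for Theorem 3.5.** Choose $i\le p/2$ with $\phi(i)=\iota$. Partition $X$ into blocks $X^{jk}$ with row sizes $i,i,n-2i$ and column sizes $i,i,p-2i$. Let $u=(u_1,\dots,u_\iota)$ list the entries of $X^{11}-(X^{11})^\top$ below the diagonal and all entries of $X^{31}$. This mapping is surjective on $\mathcal T_{X_0}$. Put $w=\operatorname{tr}X^{11}-\operatorname{tr}X^{22}$.

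Let $X\in\mathcal M$ be near $X_0$ with $u(X)=0$. Then $X^{11}\succ0$, and
$$
(X^{11})^2=I-(X^{21})^\top X^{21},\qquad X^{22}(X^{22})^\top\preceq I-X^{21}(X^{21})^\top .
$$
Hence $\operatorname{tr}X^{22}\le\|X^{22}\|_*\le\operatorname{tr}X^{11}$, that is,
$$
w\ge0\quad\text{on }\mathcal M\cap\{u=0\}\text{ near }X_0. \tag{A.7}
$$
If also $w(X)=0$, then $X^{22}$ is symmetric. For $i=1$, orthogonality of the first two columns then gives $X_{12}=-X_{21}$, and thus $X_{32}=0$. Define
$$
z(X)=\begin{cases}X_{32},&i=1,\\ X_{i+2,i+1}-X_{i+1,i+2},&i\ge2.\end{cases}
$$
In both cases $z$ vanishes on $\mathcal M\cap\{u=0,\ w=0\}$ near $\pm X_0$.

In parts (1) and (2), the constraints are homogeneous and $f$ is even. The substitution $X\mapsto-X$ then preserves NLP and changes $\tau$ to $-\tau$ in CDP. So we may assume that any one prescribed entry of $\tau$ is nonpositive.

*Part (1).* Take the constraints $(u,w)$ and
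$$
f(X)=z(X)X_{11}+\kappa\|X-X_0\|_F^2\,\|X+X_0\|_F^2 .
$$
For large $\kappa$, the points $\pm X_0$ are global minimizers of NLP. Rotate $X_0$ from the left by the angle $t$ in the coordinate plane $(i+1,i+2)$. Along this curve $u=0$, and $w$ is a positive multiple of $1-\cos t$. Its initial velocity $\zeta$ has $\mathrm Df(X_0)\zeta=z(\zeta)\ne0$. Lemma A.7 applies.

*Part (2).* Take $f(X)=u_1(X)X_{11}$ and the constraints $(w-\varepsilon u_1,u_2,\dots,u_\iota)$, where $\varepsilon>0$ and $4\beta\varepsilon<3$. The mapping $u|_{\mathcal M}$ is a submersion at $X_0$, and $X_0$ is a critical point of $w|_{\mathcal M}$. So (A.7) implies
$$
w(X)\ge-C\|X-X_0\|_F\,\|u(X)\|\quad\text{for }X\in\mathcal M\text{ near }X_0.
$$
On $\mathcal K$ this reads $\varepsilon u_1\ge-C\|X-X_0\|_F|u_1|$, which forces $u_1\ge0$ near $X_0$. Thus $\pm X_0$ are local minimizers of NLP.

CDP satisfies LICQ at $X_0$, with multiplier $(1/\varepsilon,0,\dots,0)$, and $\Delta$ is tangent to $\mathcal K_A$. By (A.6), its Lagrangian at $X_0+s\Delta$ equals
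$$
\Bigl(2\beta+\frac{4\tau_1-3}{2\varepsilon}\Bigr)s^2+O(s^3).
$$
For $\tau_1\le0$ the coefficient is negative, so the second-order necessary condition fails.

*Part (3).* Take instead
$$
u=(X_{k1})_{k>p},\qquad w=(X_{11}-1)-2\sum_{j=2}^p(X_{jj}-1).
$$
At a tangent vector with columns $\zeta_j$, the Hessian of $w|_{\mathcal M}$ at $X_0$ equals $-\|\zeta_1\|^2+2\sum_{j\ge2}\|\zeta_j\|^2$. On $\ker u$, skew-symmetry of the top $p\times p$ block gives $\|\zeta_1\|^2\le\sum_{j\ge2}\|\zeta_j\|^2$. The Hessian is therefore positive definite there, and $X_0$ is isolated in $\mathcal K$.

For large $\kappa$, the point $X_0$ is the unique global minimizer of $f=X_{21}+\kappa\|X-X_0\|_F^2$ over $\mathcal K$. Lemma A.7 with $\zeta=e_2e_1^\top-e_1e_2^\top$ completes the proof. ∎
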